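\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{definition}{\it Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\calP}{\mathcal P}

\title{Endpoints and Return Levels from a Few Extreme Fields with Brown--Resnick Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existence and size of a worst case for a hazard are usually inferred from the magnitudes of many threshold exceedances. We show that a few exceedances, observed as fields, can be more informative than the entire record of magnitudes. The setting is a generalized $r$-Pareto model with Brown--Resnick dependence in dimension $D\le2$. It has an unknown regular variogram of exponent $\alpha<2$, an unknown smooth scale function and an arbitrary continuous location function. If $\alpha\ge D/2$, six events from this model determine almost surely the sign of the tail index and, when it is negative, the whole upper endpoint function. For known $\alpha\ge D/2$ and processes that approach the model at a known polynomial rate, we find the minimax exponents for testing whether the spatial average is bounded and, when it is, for estimating its endpoint and its return levels beyond the data. Past an explicit phase boundary these exponents exceed those attainable from the averages alone, and the six largest events then give the optimal exponent for the endpoint.
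\end{abstract}

\section{Introduction}

The most consequential decision in an extreme-value analysis concerns the tail index $\xi$. If $\xi$ is negative then the variable has a finite upper endpoint, and a structure can be designed against the worst case. Threshold methods \citep{Pickands,DS} infer the sign of $\xi$ and the endpoint from the magnitudes of the largest observations. Many exceedances are needed, which forces the threshold down and introduces bias. The resulting rates of convergence are slow \citep{Hall,HW,Drees}.

Environmental extremes are increasingly observed as fields. \citet{FD}, building on \citet{FdH} and \citet{DR}, model fields for which a risk functional $r$ is large by generalized $r$-Pareto processes, which cover all three tail regimes on the scale of the data. They fit Brown--Resnick versions to European windstorms and to rainfall near Zurich. For the windstorms and for widespread rainfall their estimates of $\xi$ are negative, and they suggest that the implied worst-case rainfall could guide flood mitigation. This raises the question of how well such a worst case can be estimated. In particular, do the fields tell us more about it than a univariate analysis of the risk $r(X)$?

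Earlier work suggests that they improve only the constant. The sitewise estimators of \citet{EL} and the pooled estimator of \citet{Einmahl} converge at the usual rate in the number of exceedances. Joint parametric fits can reduce standard errors \citep{Kiriliouk}. \citet{AF} establish local asymptotic normality in neighbourhoods of Pareto processes, but with standardized margins.

This paper shows that the rate itself changes. In a generalized $r$-Pareto process with Brown--Resnick dependence and $\xi<0$, the local roughness of an event is proportional to its distance from the endpoint. By comparing a few events at the same place, we can extrapolate to the level at which the roughness would vanish. In the limit model, under the regularity conditions of Section~\ref{sec:model}, this recovers the endpoint exactly.

Real exceedances follow the limit model only approximately, and a small uniform error can destroy all their fine structure. Our main results determine how much of the gain survives such errors. Table~\ref{tab} gives an example. The upper and lower bounds agree in exponent when $\alpha\ge D/2$. In the plane this includes the exponential variogram and power variograms with $1\le\alpha<2$. For rougher fields a gap remains.

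\begin{table}[t]
\centering
\caption{Minimax exponents $\vartheta$, for rates $n^{-\vartheta+o(1)}$ from $n$ planar fields, with $\alpha=1$ and the approximation rate $\rho=1$ of max-stable processes.}
\label{tab}
\medskip
\begin{tabular}{lcc}
& Spatial averages only & Fields\\ \hline
Smallest detectable negative $\xi$ & $1/3$ & $2/3$\\
Level exceeded with probability $1/n$, $\xi=-0.2$ & $2/5$ & $8/15$\\
Endpoint, $\xi=-0.2$ & $2/5$ & $13/15$
\end{tabular}
\end{table}

The tools have precedents outside endpoint estimation. Identification through quadratic variations is classical for Gaussian processes \citep{Baxter,IL}, and it has been extended to transformed Gaussian fields \citep{CW} and to level-dependent diffusion coefficients \citep{GJ}. \citet{Robert} studies power variations of Brown--Resnick processes. Our restriction $\alpha\ge D/2$ corresponds to the critical Hurst index $1/4$ for weighted variations of fractional Brownian motion \citep{NNT}. Our lower bounds follow the two-point strategy of \citet{HW}, but the perturbation must now also be concealed in space, at a resolution that depends on the rarity of the event.

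Section~\ref{sec:model} describes the model. Section~\ref{sec:inf} introduces the statistics and proves exact identification, Section~\ref{sec:rates} gives the rates, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendices.

\section{Modelling threshold exceedances}\label{sec:model}

\subsection{Univariate exceedances}

Let $g_\xi(z)=(e^{\xi z}-1)/\xi$, with $g_0(z)=z$. Applying $g_\xi$ to a unit exponential variable gives the standard generalized Pareto distribution. Its threshold stability is the identity
\begin{equation}\label{stab}
g_\xi(y+z)=g_\xi(y)+e^{\xi y}g_\xi(z).
\end{equation}

\subsection{Functional exceedances}

Let $S=[0,1]^D$ with $D\in\{1,2\}$, let $\|\cdot\|$ be the supremum norm on $C(S)$, and let $\mathbf e$ be the first coordinate vector. Fix $\alpha\in(0,2)$ and $K\ge2$. We consider semi-variograms $\gamma$ on $\RR^D$ and scale functions $A$ on $S$ that satisfy the following conditions.
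\begin{enumerate}
\item[(C1)] For $0<|x|\le4$ and $j=0,\dots,4$, the derivatives of $\gamma$ of order $j$ are continuous and bounded by $K|x|^{\alpha-j}$. For $0<h\le1/K$, $4\gamma(h\mathbf e)-\gamma(2h\mathbf e)\ge h^\alpha/K$.
\item[(C2)] $A\ge1/K$, $\int_SA=1$, and $A$ has $C^2$ norm at most $K$.
\end{enumerate}
For suitable $K$, (C1) holds for power and powered exponential models, and for Mat\'ern models of smoothness $\alpha/2$, with or without geometric anisotropy.

Let $G$ be a continuous centred Gaussian field with semi-variogram $\gamma$ that vanishes at a reference point $s_*$, and put $\mu(s)=\gamma(s-s_*)$. The Brown--Resnick measure $\Lambda$, on the logarithmic scale, is the distribution of
\begin{equation}\label{BR}
z=\ell+G-\mu
\end{equation}
when $\ell$ has intensity $e^{-\ell}\dd\ell$ on $\RR$, independently of $G$. It does not depend on $s_*$ \citep{KSH}. The associated generalized $r$-Pareto process \citep[Definition~1]{FD} is
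\begin{equation}\label{P}
P=b+\sigma A\,g_\xi(Z),\qquad b\in C(S),\quad \sigma>0,
\end{equation}
where $Z$ follows $\Lambda$ conditioned on a set of positive finite measure determined by $r$. For $\xi\ne0$ put
\[
v=b-\sigma A/\xi .
\]
This is the upper endpoint function of $P$ if $\xi<0$, and a lower bound if $\xi>0$.

Except in Theorem~\ref{th1}, the risk functional is the spatial average $r(x)=\int_Sx(s)\dd s$, as in the areal rainfall problem of \citet{CT}. The conditioning set is then $\{M_\xi\ge0\}$, where
\[
M_\xi(z)=g_\xi^{-1}[r\{Ag_\xi(z)\}].
\]
We have $\min z\le M_\xi(z)\le\max z$ and $M_\xi(z+y)=M_\xi(z)+y$ for constant $y$, so $M_\xi(Z)$ is unit exponential.

\subsection{Processes in the domain of attraction}

Let $X$ be a random element of $C(S)$. Write $u_p$ for the $(1-p)$ quantile of $r(X)$ and $u_0$ for its upper endpoint. Let $\mathcal E_p$ be the event that $r(X)$ lies in the top fraction $p$ of its distribution, with ties broken at random. The Prokhorov distance between two laws on $C(S)$ is the infimum of those $\delta$ for which they have a coupling $(X,X')$ with $\Pr(\|X-X'\|>\delta)\le\delta$.

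\begin{definition}\label{def}
Fix $\rho>0$. For $|\xi|\le K$, the law of $X$ belongs to $\calP(\xi)$ if there exist $\gamma$ and $A$ satisfying {\rm(C1)} and {\rm(C2)}, $b\in C(S)$ and $\sigma\in[1/K,K]$ with the following property. For every $p\in(0,1]$, with
\[
\sigma_p=\sigma p^{-\xi},\qquad b_p=b+\sigma A\,g_\xi(-\log p),
\]
the law of $(X-b_p)/\sigma_p$ given $\mathcal E_p$ is within Prokhorov distance $Kp^\rho$ of that of $Ag_\xi(Z)$.
\end{definition}

This adds a polynomial rate to weak convergence of the $r$-exceedances, as the usual second-order conditions do for scalars. It does not prescribe the local behaviour of the paths of $X$. For $K$ large, max-stable Brown--Resnick processes satisfy it with $\rho=1$; see Appendix~\ref{app:ms}.

Since $u_p$ is a median of $r(X)$ given $\mathcal E_{2p}$, Definition~\ref{def} and \eqref{stab} give
\begin{equation}\label{quant}
u_p=r(b)+\sigma g_\xi(-\log p)+O(p^{\rho-\xi}),\qquad p\to0,
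\end{equation}
uniformly over the class. Hence $r(X)$ is bounded above if and only if $\xi<0$. In that case $u_0=r(v)$, and $X$ given $\mathcal E_p$ converges in probability to $v$, which is therefore the worst-case scenario.

\section{Statistical inference}\label{sec:inf}

Let $X_1,\dots,X_m$ be $m\ge3$ fields, with indices read modulo $m$. For a lag $h$ put
\[
\Delta x(s)=x(s+h\mathbf e)-2x(s)+x(s-h\mathbf e)
\]
if $s\pm h\mathbf e\in S$, and $\Delta x(s)=0$ otherwise. We measure the roughness of the $j$th event by the function
\[
q_j=\Delta(X_j-X_{j+1})\,\Delta(X_j-X_{j+2}).
\]
Differencing between events removes $b$, however irregular it may be. Under \eqref{P} with $\xi\neq0$, local averages of $q_j$ behave like those of $\psi(X_j-v)^2$, where $\psi=\xi^2\,{\rm var}(\Delta G)$. Our statistics estimate the slope, curvature and vertex of this parabola.

Let $\bar X$ be the pointwise mean of the fields and define the functions
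\[
\varsigma^2=\sum_{j=1}^m(X_j-\bar X)^2,\qquad c_j=\frac{X_j-\bar X}{\varsigma^2},
\]
\[
(d_1,d_2,d_3)=(X_2-X_3,\ X_3-X_1,\ X_1-X_2),\qquad V=-d_1d_2d_3 .
\]
They satisfy
\begin{equation}\label{ident}
\sum c_j=\sum d_j=\sum d_jX_j=0,\qquad \sum c_jX_j=1,\qquad \sum d_jX_j^2=V .
\end{equation}
With integrals taken over $S$, and undefined quantities set to zero, let
\begin{equation}\label{stats}
\widehat\beta=\frac{\int\varsigma\;\int\sum c_jq_j}{\int\sum q_j},\qquad
\widehat\psi=\frac{\int V\sum_{j\le3}d_jq_j}{\int V^2},\qquad
\widehat v=\frac12\sum_{j=1}^mc_j\left(X_j^2-\frac{q_j}{\widehat\psi}\right).
\end{equation}
If every $X_j$ is replaced by $b+\sigma X_j$, then $\widehat\beta$ is unchanged and $\widehat v$ becomes $b+\sigma\widehat v$.

\begin{theorem}\label{th1}
Let $m>1+2D/\alpha$, and let $X_1,\dots,X_m$ be independent copies of the process \eqref{P}, for any risk functional for which it is defined, with $\gamma$ and $A$ satisfying {\rm(C1)} and {\rm(C2)}. As $h\to0$ through the powers of $1/2$, almost surely $\widehat\beta\to\xi\,\Gamma$ for a random variable $\Gamma\in(0,\infty)$. If $\xi\neq0$, then also $\int_B\widehat v\to\int_Bv$ almost surely, for each Borel set $B\subset S$.
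\end{theorem}

Since $v$ is continuous, $m$ events determine both the tail regime and the function $v$, by a rule that involves none of the unknown parameters. If $\alpha\ge D/2$ we may take $m=6$.

\section{Rates of convergence}\label{sec:rates}

We now observe $n$ independent copies of $X$. For $d\ge0$ define
\begin{equation}\label{expo}
\vartheta_d(\xi)=\max\left\{\frac{|\xi|+\rho}{1+2\rho},\ |\xi|+\frac{\rho d}{d+\alpha}\right\}.
\end{equation}
The return levels of interest are $u_{p_n}$ with $p_n=n^{-\lambda}$ and $1\le\lambda\le\infty$. The case $\lambda=\infty$ is the endpoint $u_0$.

\subsection{Upper bounds}

\begin{theorem}\label{th2}
Let $d=\min(D,2\alpha)$ and fix $m>1+2D/\alpha$. Compute \eqref{stats} with $h=n^{-2\rho/(d+\alpha)}$ from the $m$ fields with the largest averages, taken in order of observation.
\begin{enumerate}
\item[(a)] If $\xi<0$ then, uniformly over $\calP(\xi)$,
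\[
r(\widehat v)-u_0=O_p\left(n^{-|\xi|-\rho d/(d+\alpha)}\right).
\]
\item[(b)] If $\xi<0$ and $1\le\lambda\le\infty$, there is an estimator $\widehat u$ such that, uniformly over $\calP(\xi)$,
\[
\widehat u-u_{p_n}=O_p\left(n^{-\vartheta_d(\xi)}+n^{-\lambda|\xi|-\rho/(1+2\rho)}\log n\right).
\]
\item[(c)] If $t_nn^{\vartheta_d(0)}\to\infty$, there is a test of $0\le\xi\le K$ against $-K\le\xi\le-t_n$ whose two error probabilities tend to zero uniformly over the corresponding classes $\calP(\xi)$.
\end{enumerate}
\end{theorem}

The exponent in (a) has a simple explanation when $d=D$. The largest events lie at a distance of order $n^{-|\xi|}$ from $v$ and follow the model with relative error $\delta=n^{-\rho}$. At lag $h$ this error distorts their roughness by a fraction $\delta h^{-\alpha/2}$, while spatial averaging leaves a random error $h^{D/2}$. Balancing the two gives $\delta^{D/(D+\alpha)}$.

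\subsection{Lower bounds}

\begin{theorem}\label{th3}
Fix a semi-variogram that satisfies {\rm(C1)} and has a spectral density bounded below by a positive multiple of $(1+|\omega|)^{-\alpha-D}$, such as a power or Mat\'ern model. For $K$ large enough the following statements hold, even if this $\gamma$ and $A=1$ are known.
\begin{enumerate}
\item[(a)] If $\xi<0$, $1\le\lambda\le\infty$ and $\vartheta>\min\{\vartheta_D(\xi),\ \lambda|\xi|+\rho/(1+2\rho)\}$, then
\[
\liminf_{n\to\infty}\ \inf_{\widehat u}\ \sup_{\calP(\xi)}\ \Pr\left(|\widehat u-u_{p_n}|>n^{-\vartheta}\right)\ge1/2 .
\]
\item[(b)] If $\vartheta>\vartheta_D(0)$, the two maximal error probabilities of any test of $\calP(0)$ against $\calP(-n^{-\vartheta})$ have sum at least $1-o(1)$.
\item[(c)] For procedures that use only the $n$ spatial averages, {\rm(a)} and {\rm(b)} hold with $\vartheta_0$ in place of $\vartheta_D$.
\end{enumerate}
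\end{theorem}

\subsection{When fields beat their averages}

Suppose that $\alpha\ge D/2$, so that $d=D$. By Theorems~\ref{th2} and~\ref{th3}, the minimax exponent is $\vartheta_D(0)$ for testing boundedness, $\vartheta_D(\xi)$ for the endpoint, and
\[
\min\{\vartheta_D(\xi),\ \lambda|\xi|+\rho/(1+2\rho)\}
\]
for return levels. The second term in this minimum always exceeds $\vartheta_0(\xi)$, and $\vartheta_D(\xi)>\vartheta_0(\xi)$ exactly when
\begin{equation}\label{phase}
2\rho D+2|\xi|(D+\alpha)>\alpha .
\end{equation}
This condition always holds if $\rho=1$.

Under \eqref{phase} with $\xi<0$, every return level with $\lambda\ge1$ can be estimated polynomially faster from the fields than from their averages. For the endpoint, the usual compromise in the choice of threshold then disappears: six events give the optimal exponent, whatever the sample size. If \eqref{phase} fails, a univariate analysis of the averages already has the optimal exponent.

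\section{Discussion}\label{sec:disc}

Functional extremes are usually analysed by fitting the margins first and the dependence afterwards. Our results show that the spatial texture of the largest events, ordinarily reserved for the second step, can be the main source of information on the endpoint.

The gain rests on a property of the Brown--Resnick model: on the logarithmic scale all events are equally rough. Models with a random roughness for each event are not covered. Nor are processes whose dependence keeps weakening as the level rises, and for these a trend in roughness need not reflect the marginal tail. Roughness measures $\xi^2\gamma$, so for unknown $\gamma$ we claim no faster rate for the magnitude of a non-zero $\xi$.

Several questions remain. The bounds do not match when $\alpha<D/2$. The Mat\'ern model of smoothness one, used for windstorms by \citet{FD}, lies just outside (C1), and space-time domains with $D=3$ are not treated. The lag $h$ depends on $\alpha$ and $\rho$, and we have not studied its adaptive choice, the effect of censoring low values, or finite-sample performance.

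\appendix

\section{Proofs}

Throughout, $C$ denotes a constant that may change from line to line. We use Dudley's entropy bound and the Borell--TIS inequality \citep[Chapters~1--2]{AT}. By these and (C1), $\|G\|$ and the H\"older norms of $G$ of any fixed order below $\alpha/2$ have Gaussian tails, uniformly in $\gamma$.

\subsection{Weighted quadratic variations}

Take $s_*=-\mathbf e$, so that $\mu$ has bounded $C^2$ norm on $S$. Let $W_1,\dots,W_m$ be independent copies of $\ell+G$, where now $\ell$ is standard normal; we call this the Gaussian reference law. For $s$ in $S_h=\{s:s\pm h\mathbf e\in S\}$ put
\[
\zeta_{j\pm}(s)=h^{-\alpha/2}\{W_j(s\pm h\mathbf e)-W_j(s)\},\qquad
\eta_j=\zeta_{j+}+\zeta_{j-},\qquad \kappa={\rm var}(\eta_j).
\]
By (C1), $\kappa$ is bounded away from zero and infinity for $h\le1/K$.

\begin{lemma}\label{lem1}
Let $\varphi(s,w)$, $w\in\RR^m$, be measurable, and bounded together with its derivatives in $w$ up to order six. Write $\varphi_s=\varphi\{s,W(s)\}$. Then, for all $i$ and $j$,
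\begin{align}
\E\left\{\int_{S_h}\varphi_s\,(\eta_i\eta_j-\kappa1_{i=j})\dd s\right\}^2&\le C(h^D+h^{2\alpha}),\label{v1}\\
\E\left\{\int_{S_h}\varphi_s\,\eta_i(\zeta_{j+}^2+\zeta_{j-}^2)\dd s\right\}^2&\le C(h^D+h^{\alpha}).\label{v2}
\end{align}
\end{lemma}

\noindent{\it Proof.} A difference of $\gamma$ at $x$, of order $k\le4$ and step $h$, is $O\{h^k(h+|x|)^{\alpha-k}\}$. This follows from the bound on $\gamma$ if $|x|\le8h$, and from that on its $k$th derivative otherwise. With $\tau=h/(h+|s-t|)$ we obtain
\begin{align*}
|\cov\{\eta_i(s),\eta_j(t)\}|&\le C\tau^{4-\alpha},\\
|\cov\{\eta_i(s),\zeta_{j\pm}(t)\}|&\le C\tau^{3-\alpha},\\
|\cov\{\eta_i(s),W_j(t)\}|&\le Ch^{\alpha/2}.
\end{align*}
All other covariances are bounded. Since $4-\alpha$ and $6-2\alpha$ exceed $D$, the integrals of $\tau^{4-\alpha}$ and $\tau^{6-2\alpha}$ over $S^2$ are $O(h^D)$.

Let $x_1,\dots,x_k$ be centred and jointly Gaussian with $W$. Repeated Gaussian integration by parts writes $\E(\varphi_s\varphi_t\,x_1\cdots x_k)$ as a sum over partial pairings of the $x$'s. Each pair contributes its covariance. Each unpaired variable contributes its covariance with a component of $W(s)$ or $W(t)$, and differentiates $\varphi_s\varphi_t$ in that component.

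Write the square in \eqref{v1} as an integral over $(s,t)$. Subtracting $\kappa1_{i=j}$ removes the pairings within a site. The remaining terms either contain a pair across sites, and are $O(\tau^{4-\alpha})$, or have four unpaired variables, and are $O(h^{2\alpha})$. This proves \eqref{v1}.

For \eqref{v2}, note that $\cov(\eta_j,\zeta_{j\pm})=\kappa/2$. Subtracting $\kappa1_{i=j}\eta_j$ from $\eta_i(\zeta_{j+}^2+\zeta_{j-}^2)$ therefore removes the pairings of $\eta_i$ within its own site. In what remains, either $\eta_i(s)$ is paired with $\eta_i(t)$, or each of them contributes a factor $O(\tau^{3-\alpha}+h^{\alpha/2})$. The integrand is thus $O(\tau^{4-\alpha}+\tau^{6-2\alpha}+h^\alpha)$. The subtracted term, treated separately, gives $O(\tau^{4-\alpha}+h^\alpha)$. \hfill$\Box$

\begin{lemma}\label{lem2}
Let $m>1+2D/\alpha$ and $F_j=Ag_\xi(W_j-\mu)$, and suppose that
\[
\varepsilon=h^{D/2}+h^\alpha+\delta h^{-\alpha/2}\to0 .
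\]
There is a positive function $\Gamma$ of $F=(F_1,\dots,F_m)$, with $\Gamma+1/\Gamma=O_p(1)$, such that, simultaneously for all continuous fields with $\|X_j-F_j\|\le\delta$,
\[
\widehat\beta=\xi\,\Gamma+O_p(\varepsilon),\qquad \int_B(\widehat v+A/\xi)=O_p(\varepsilon).
\]
Both statements are uniform in $\gamma$ and $A$. The first is uniform over $|\xi|\le K$, and the second holds for each $\xi\ne0$ and each Borel set $B$.
\end{lemma}

\noindent{\it Proof.} We first localize. Let $\Omega_L$ be the event that $\max_j\|W_j\|\le L$ and $\max_j|W_j(s)-W_1(s)|\ge1/L$ for all $s$. Choose $H<\alpha/2$ with $D/H<m-1$, and a grid of mesh $L^{-1/H}$. If the $H$-H\"older norms of the $W_j$ are at most $L'$ and the second condition fails, then all the differences are at most $C(1+L')/L$ at some grid point. As ${\rm var}\{W_j(s)\}\ge1$, this has probability $O(L^{D/H-(m-1)})$ for fixed $L'$. Hence $\Pr(\Omega_L)\to1$ uniformly as $L\to\infty$.

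Put $y_j=Ae^{\xi(W_j-\mu)}=A+\xi F_j$. Let $\omega$ be a function on $\RR^m$ that is smooth off the diagonal $x_1=\cdots=x_m$. We claim that
\begin{equation}\label{key}
h^{-\alpha}\int_B\omega(X)\,q_j=\kappa\int_B\omega(F)\,y_j^2+O_p(\varepsilon).
\end{equation}
Taylor expansion, using the $C^2$ bounds on $A$ and $\mu$, gives
\begin{equation}\label{taylor}
h^{-\alpha/2}\Delta F_j=y_j\eta_j+\tfrac12h^{\alpha/2}\xi y_j(\zeta_{j+}^2+\zeta_{j-}^2)+O(h^\alpha+h)
\end{equation}
in every $L^k$, uniformly on $S_h$. On $\Omega_L$ we may multiply $\omega(F)$ by a smooth cutoff in $W(s)$ with compact support off the diagonal. The functions $1_B\,\omega(F)y_iy_j$ then satisfy the conditions of Lemma~\ref{lem1}. Multiplying two expansions \eqref{taylor} and applying that lemma shows that
\begin{equation}\label{L2}
1_{\Omega_L}\int_B\omega(F)\left(h^{-\alpha}\Delta F_i\,\Delta F_j-\kappa y_j^21_{i=j}\right)=O(h^{D/2}+h^\alpha)\quad\text{in }L^2 .
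\end{equation}
Here we used $h\le h^{D/2}$, both for the remainder in \eqref{taylor} and for the strip $S\setminus S_h$. Since $j$, $j+1$ and $j+2$ are distinct, \eqref{key} follows when $X=F$.

Replacing $F$ by $X$ changes $\omega$ by $O(\delta)$ on $\Omega_L$, and changes $h^{-\alpha/2}\Delta F_j$ by at most $4\delta h^{-\alpha/2}$. By \eqref{taylor}, $h^{-\alpha}\int(\Delta F_j)^2=O_p(1)$, so the Cauchy--Schwarz inequality gives \eqref{key} in general.

In what follows $c_j$, $d_j$, $\varsigma$ and $V$ are computed from $F$. In those integrals in \eqref{stats} that do not involve $q_j$, this causes an error $O_p(\delta)$. As $y_i-y_j=\xi(F_i-F_j)$,
\[
\sum c_jy_j^2=\xi\,\bar y,\qquad
\bar y=\frac{\sum_{i<j}(F_i-F_j)^2(y_i+y_j)}{\sum_{i<j}(F_i-F_j)^2}.
\]
Thus \eqref{key} gives the first assertion with $\Gamma=\int\varsigma\int\bar y\big/\int\sum y_j^2$, which is bounded above and away from zero on $\Omega_L$.

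On $\Omega_L$, $|V|$ is at least a constant times $\prod_{i<j\le3}|W_i-W_j|$. Hence $\Pr\{\Omega_L,\,|V(s)|<x\}\to0$ as $x\to0$, uniformly in $s$. Markov's inequality, applied to the measure of $\{s:|V(s)|<x\}$, gives $1/\int V^2=O_p(1)$. By \eqref{ident}, $\sum d_jy_j^2=\xi^2V$, so $h^{-\alpha}\widehat\psi=\kappa\xi^2+O_p(\varepsilon)$. For $\xi\neq0$, \eqref{key} and \eqref{ident} now yield
\[
\int_B\widehat v=\frac12\int_B\sum c_j\{F_j^2-(F_j+A/\xi)^2\}+O_p(\varepsilon)=-\int_BA/\xi+O_p(\varepsilon),
\]
as required. \hfill$\Box$

\subsection{Theorem \ref{th1}}

By equivariance we may take $b=0$ and $\sigma=1$, so that $v=-A/\xi$. Consider the preceding proof with $X=F$. The bounds \eqref{L2} are summable along the powers of $1/2$, and $\bigcup_L\Omega_L$ has probability one. Hence the convergences hold almost surely under the Gaussian reference law. By \eqref{BR}, every normalized restriction of $\Lambda$ is absolutely continuous with respect to the law of $W_1-\mu$, so they also hold almost surely under \eqref{P}. \hfill$\Box$

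\subsection{Theorem \ref{th2}}

We first transfer Lemma~\ref{lem2} to the Pareto law. Under that law, $(\ell,G)$ has density proportional to $e^{-\ell}1\{\ell\ge-M_\xi(G-\mu)\}$ relative to the product of Lebesgue measure and the law of $G$. The normalizing constant is at least $\exp(-\E\|G-\mu\|)$, and
\[
\Pr(|\ell|>L)\le Ce^{-L}+C\,\E\left(e^{\|G-\mu\|}1_{\|G-\mu\|>L}\right)\to0,\qquad L\to\infty,
\]
uniformly. On $\{|\ell|\le L\}$ the density relative to the Gaussian reference law is uniformly bounded. Lemma~\ref{lem2} therefore holds, with the same uniformity, for independent $F_j=Ag_\xi(Z_j)$.

Let $p$ be the tail probability corresponding to the $(m+1)$th largest average. It is a uniform order statistic, so $p=O_p(1/n)$. Given $p$, the $m$ selected fields are independent, with the law of $X$ given $\mathcal E_p$. By Definition~\ref{def} they can be coupled with such $F_j$ so that
\[
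\|(X_j-b_p)/\sigma_p-F_j\|\le2Kp^\rho,\qquad j=1,\dots,m,
\]
with probability tending to one. With $\delta$ a large multiple of $n^{-\rho}$, our choice of $h$ gives $\varepsilon=O(\varepsilon_n)$, where $\varepsilon_n=n^{-\rho d/(d+\alpha)}$. Since $b_p-\sigma_pA/\xi=v$, equivariance gives
\begin{equation}\label{few}
\widehat\beta=\xi\,\Gamma+O_p(\varepsilon_n),\qquad r(\widehat v)=r(v)+O_p(\sigma_p\varepsilon_n),
\end{equation}
the second for $\xi\neq0$. For $\xi<0$ we have $\sigma_p=O_p(n^{-|\xi|})$, which proves (a).

Next we recall the method of \citet{Pickands}. Take $k=\lceil n^{2\rho/(1+2\rho)}\rceil$, and now let $p$ correspond to the $(k+1)$th largest average. Then $np/k=1+O_p(k^{-1/2})$ and $p^\rho=O_p(k^{-1/2})$. For $i=1,2,3$ let $x_i$ be the empirical $(1-2^{-i})$ quantile of the $k$ largest averages. Definition~\ref{def} and the Dvoretzky--Kiefer--Wolfowitz inequality give
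\[
x_i=r(b_p)+\sigma_p\{g_\xi(i\log2)+O_p(k^{-1/2})\}.
\]
Hence $\widehat\xi=\log_2\{(x_3-x_2)/(x_2-x_1)\}=\xi+O_p(k^{-1/2})$, uniformly over $|\xi|\le K$. For $\xi<0$,
\[
\widehat x=\frac{x_2-x_1}{1-2^{\widehat\xi}}=\frac{\sigma}{|\xi|}\left(\frac{k}{2n}\right)^{|\xi|}\{1+O_p(k^{-1/2})\},
\]
and $x_1+\widehat x=u_0+O_p(n^{-(|\xi|+\rho)/(1+2\rho)})$.

Let $\widehat u_0$ be $x_1+\widehat x$ or $r(\widehat v)$, according to which term in \eqref{expo} is larger. Its error is $O_p(n^{-\vartheta_d(\xi)})$, which proves (b) for $\lambda=\infty$. For finite $\lambda$, \eqref{quant} shows that $\widehat x\,(2np_n/k)^{-\widehat\xi}$ estimates $u_0-u_{p_n}$, a quantity of order $n^{-\lambda|\xi|}$, with relative error $O_p(k^{-1/2}\log n)$. Subtracting it from $\widehat u_0$ proves (b).

For (c), suppose first that $\varepsilon_n=n^{-\vartheta_d(0)}$, and reject when $\widehat\beta<-(t_n\varepsilon_n)^{1/2}$. Both error probabilities tend to zero by \eqref{few}. Otherwise reject when $\widehat\xi<-t_n/2$. \hfill$\Box$

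\subsection{Concealing a marginal transformation}

From now on $A=1$, $s_*=0$, and $\gamma$ is as in Theorem~\ref{th3}. For finite measures write $H^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$.

Let $1/h$ be an integer and let $s_l$ range over the grid $S\cap h\mathbb Z^D$. Fix a smooth $\chi\ge0$, supported in $(-1,1)^D$, whose integer translates sum to one, and put $\chi_l(s)=\chi\{(s-s_l)/h\}$. For $f:\RR\to\RR$ define
\begin{equation}\label{T}
Tz=z+\sum_lf\{z(s_l)\}\chi_l .
\end{equation}
This applies the transformation $z\mapsto z+f(z)$ at the grid points and interpolates the change between them, so
\begin{equation}\label{interp}
\|Tz-z-f(z)\|\le\sup|f'|\,\max_{|s-t|\le2h}|z(s)-z(t)| .
\end{equation}

\begin{lemma}\label{lem3}
Let $f$ be continuously differentiable with $|f|,|f'|\le\varepsilon\le1/4$, and suppose that $\varepsilon^2h^{-D}\le1$. For $R\ge1$, the restrictions of $\Lambda$ and $\Lambda\circ T^{-1}$ to $\{\|z\|\le R\}$ satisfy $H^2\le Ce^R\varepsilon^2h^{-D}$.
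\end{lemma}

\noindent{\it Proof.} Write $z_l=z(s_l)$, and recall that $z(0)=\ell$. In the coordinates \eqref{BR}, $T$ sends $(\ell,G)$ to $\{\ell+f(\ell),\,G+U\}$, where
\[
U=\sum_lf(z_l)\chi_l^\circ,\qquad \chi_l^\circ=\chi_l-\chi_l(0).
\]
Let $|\cdot|_G$ be the Cameron--Martin norm of $G$. We first show that, for each fixed $\ell$,
\begin{equation}\label{CM}
\left(\E|U|_G^4\right)^{1/2}\le C\varepsilon^2h^{-D}.
\end{equation}

Extend the sum in \eqref{T} to all of $h\mathbb Z^D$, evaluating $z$ at the nearest point of $S$. Multiply it by a fixed smooth compactly supported function equal to one on $S$, and call the result $\bar U$. Then $U=\bar U-\bar U(0)$ on $S$. By the spectral representation of $G$ and the lower bound on its spectral density, $|U|_G$ is at most a constant times the Sobolev norm of $\bar U$ of order $(\alpha+D)/2<3$. By Plancherel's theorem the square of that norm is comparable to
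\[
\|\bar U\|_2^2+\int_{\RR^D}\|\nabla_x^3\bar U\|_2^2\,|x|^{-\alpha-2D}\dd x,
\]
where $\nabla_x^3$ is the third difference with step $x$.

Each $f(z_l)-f(z_k)$ has $L^4$ norm at most $C\varepsilon|s_l-s_k|^{\alpha/2}$, and the translates of $\chi$ sum to one. At each point, therefore, $\nabla_x^3\bar U$ has $L^4$ norm at most $C\varepsilon|x|^{\alpha/2}$ if $|x|\ge h$, and at most $C\varepsilon|x|^3h^{\alpha/2-3}$ if $|x|<h$. It vanishes outside a set of bounded measure. Minkowski's inequality gives \eqref{CM}.

The map $T$ involves only $\ell$ and finitely many Gaussian coordinates. The ordinary change of variables formula gives $\Lambda(TB)=\int_BJ\dd\Lambda$, where
\[
\log J=\sum_l\log\{1+f'(z_l)\}-f(\ell)-\sum_lf(z_l)\langle\chi_l^\circ,G\rangle-\tfrac12|U|_G^2
\]
and $\langle\cdot,G\rangle$ denotes the Wiener integral. For fixed $\ell$, the Gaussian divergence of $U$ is
\[
I=\sum_lf(z_l)\langle\chi_l^\circ,G\rangle-\sum_{s_l\ne0}f'(z_l).
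\]
We have $\chi_l^\circ(0)=0$, and $\chi_l^\circ(s_k)=1_{l=k}$ when $s_l,s_k\neq0$. The second moment formula for divergences \citep[Section~1.3]{Nualart} thus reads
\[
\E I^2=\E|U|_G^2+\sum_{s_l\ne0}\E f'(z_l)^2\le C\varepsilon^2h^{-D}.
\]
Since $\log J=-I-\frac12|U|_G^2+O(\varepsilon+\varepsilon^2h^{-D})$, it follows that $\E(\log J)^2\le C\varepsilon^2h^{-D}$ for every $\ell$.

The inverse of $T$ also has the form \eqref{T}, with $f$ replaced by $({\rm id}+f)^{-1}-{\rm id}$ and $\varepsilon$ by $2\varepsilon$. Its Jacobian $\tilde J$ therefore obeys the same bound. Moreover $\tilde J$ is the density of $\Lambda\circ T^{-1}$ relative to $\Lambda$, and $\tilde J\circ T=1/J$. Using $(\sqrt x-1)^2\le(1+x)(\log x)^2$ and writing $B=\{\|z\|\le R\}$, we get
\[
H^2\le\int_B(\log\tilde J)^2\dd\Lambda+\int_{T^{-1}B}(\log J)^2\dd\Lambda .
\]
On both sets $\ell\ge-R-1$. Integration against $e^{-\ell}\dd\ell$ completes the proof. \hfill$\Box$

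\subsection{Theorem \ref{th3}}

We construct pairs of laws $P_0,P_1$ in the relevant classes with $H^2(P_0,P_1)=o(1/n)$. The total variation distance between their $n$-fold products then tends to zero.

\medskip\noindent{\it The alternatives.} Let $\xi\le0$, $g=g_\xi$ and $M=M_\xi$, and rescale $\Lambda$ so that $\Lambda(M\ge0)=1$. Let $P_0$ be the law of $g(Z)$; it belongs to $\calP(\xi)$ by \eqref{stab}. Fix $a>0$, and let $Q$ be the image of $\Lambda$ under $z\mapsto\tilde g(z)$ in one of three cases:
\[
\begin{array}{llll}
\text{(i)}&\xi<0,&\tilde g=g+t,&t=n^{-\vartheta_D(\xi)-a};\\
\text{(ii)}&\xi=0,&\tilde g=g_{-t},&t=n^{-\vartheta_D(0)-a};\\
\text{(iii)}&\xi<0,&\tilde g=g(\cdot+t),&t=n^{-\rho/(1+2\rho)-a}.
\end{array}
\]
Then $Q\{r>\tilde g(y)\}=ce^{-y}$, with $c=1$ in (i) and (iii). In (ii), $c=1+O(t)$, because $|M_{-t}(z)-M_0(z)|\le t(\max z-\min z)^2/8$ by Hoeffding's lemma. The upper parts of $Q$ satisfy Definition~\ref{def} with distance zero, with $\sigma\to1$, and with tail index $\xi$, $-t$ and $\xi$ respectively.

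Put $N=\lceil\log n+\log\log n\rceil$ and $R=(\log n)^{2/3}$, so that $e^R=n^{o(1)}$. Define
\[
\mathcal C_i=\{x:g(i)\le r(x)<g(i+1)\},\qquad p_i=e^{-i},\qquad\delta_i=p_i^\rho .
\]
Let $\varepsilon_i=tp_i^\xi$ in cases (i) and (ii), and $\varepsilon_i=t$ in case (iii). The function $f=g^{-1}\circ\tilde g-{\rm id}$ equals $\xi^{-1}\log(1+\xi te^{-\xi z})$, $g_{-t}(z)-z$ and $t$ in the three cases. Hence, uniformly for $0\le i\le N+3$,
\begin{equation}\label{fbound}
|f(z)|+|f'(z)|\le\varepsilon_in^{o(1)}\le n^{-a+o(1)},\qquad|z-i|\le R+2 .
\end{equation}
In particular, on these $\mathcal C_i$ the densities of $r$ under $Q$ and $P_0$ are of order $p_i^{1+\xi}$, and their ratio is $1+O(\varepsilon_in^{o(1)})$.

\medskip\noindent{\it Assembling $P_1$.} Call a measure $\nu_i$ on $\mathcal C_i$ admissible if, after mass at most $Cp_i\delta_i$ is removed from each of $\nu_i$ and $Q|_{\mathcal C_i}$, they can be coupled so that the two fields differ by at most $p_i^{-\xi}\delta_i$. Given admissible $\nu_1,\dots,\nu_{N-1}$, let $P_1$ equal $\nu_i$ on $\mathcal C_i$ and $Q$ on $\{r\ge g(N)\}$. On $\mathcal C_0$ let it be the multiple of $P_0$ that makes the total mass one. Then
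\begin{equation}\label{Hsum}
H^2(P_0,P_1)\le C\sum_{i=1}^{N-1}H^2(\nu_i,P_0|_{\mathcal C_i})+Cp_N,
\end{equation}
provided the right-hand side is small, since it also bounds the square of the change in mass on $\mathcal C_0$. Note that $p_N=o(1/n)$.

We check that $P_1$ satisfies Definition~\ref{def} with the parameters of $Q$. For $p<p_{N+2}$ the distance is zero. For $p$ above any fixed constant there is nothing to prove if $K$ is large.

For the other $p$, let $j=\lfloor-\log p\rfloor-1$. On $\{r\ge g(j)\}$, summing over $i\ge j$ couples $P_1$ and $Q$ to within $C\sigma_pp^\rho$, apart from mass $Cp^{1+\rho}$. Let $u'$ satisfy $Q(r>u')=p$. By the density bound above, coupled fields lie on the same side of $u'$, apart from further mass $Cp^{1+\rho}$. Thus $P_1(r>u')=p+O(p^{1+\rho})$. The events $\{r>u'\}$ and $\mathcal E_p$ are nested, so they differ by mass $O(p^{1+\rho})$. Dividing by $p$ gives a Prokhorov distance of at most $Cp^\rho$, with $C$ independent of $n$.

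\medskip\noindent{\it Choice of $\nu_i$ in cases (i) and (ii).} Let $f_i$ be $f(\cdot+i)$ times a smooth cutoff, of bounded slope, that equals one on $[-R-1,R+1]$ and vanishes outside $[-R-2,R+2]$. If $n^a\varepsilon_i\le\delta_i$, let $T_i$ be the identity. Otherwise let $T_i$ be the map \eqref{T} with function $f_i$ and mesh $h_i$, where
\[
1/h_i=\lceil(n^a\varepsilon_i/\delta_i)^{2/\alpha}\rceil .
\]
Let $\nu_i$ be the image under $z\mapsto g(z+i)$ of the restriction of $p_i\,\Lambda\circ T_i^{-1}$ to $\{0\le M<1,\ \|z\|\le R\}$.

Both $\nu_i$ and $Q|_{\mathcal C_i}$ are images of parts of $p_i\Lambda$, under $z\mapsto g(T_iz+i)$ and $z\mapsto\tilde g(z+i)$ respectively. By \eqref{fbound}, only paths with $\max z\ge-1$ and $\min z\le2$ contribute. For any event $\mathcal B$ concerning $G$, the Cauchy--Schwarz inequality gives $\Lambda(\max z\ge-1,\ \mathcal B)\le C\Pr(\mathcal B)^{1/2}$. By the Borell--TIS inequality, therefore, the contributing paths satisfy
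\[
\|z\|\le R-1,\qquad\max_{|s-s'|\le2h_i}|z(s)-z(s')|\le h_i^{\alpha/2}\log n,
\]
apart from a set whose measure is smaller than any power of $1/n$. The second bound is needed only when $T_i$ is not the identity.

For such paths, \eqref{interp} and \eqref{fbound} give $\|T_iz-z-f_i(z)\|\le\delta_in^{-a+o(1)}$. The two image fields then differ by at most $p_i^{-\xi}\delta_in^{-a+o(1)}$. By the density bound, they are both inside or both outside $\mathcal C_i$, apart from mass $Cp_i\delta_i$. Hence $\nu_i$ is admissible.

If $T_i$ is the identity, the $i$th term in \eqref{Hsum} is smaller than any power of $1/n$. For the other $i$,
\[
p_i\varepsilon_i^2h_i^{-D}\le Cn^{-2a}\,\Pi(p_i),\qquad
\Pi(p)=p\,\bigl(n^{-\vartheta_D(\xi)}p^\xi\bigr)^{2+2D/\alpha}p^{-2\rho D/\alpha},
\]
and $p_N\le p_i\le p_*=n^{-\vartheta_D(\xi)/(\rho+|\xi|)}$. The two terms in \eqref{expo} give, respectively,
\[
\Pi(p_*)=p_*^{1+2\rho}\le1/n,\qquad\Pi(1/n)\le1/n .
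\]
Since $\Pi$ is a multiple of a power of $p$ and $p_N=n^{-1+o(1)}$, we have $\Pi(p_i)\le n^{-1+o(1)}$ throughout this range. In particular $\varepsilon_i^2h_i^{-D}\le n^{-2a+o(1)}$, so Lemma~\ref{lem3} applies. It bounds the $i$th term in \eqref{Hsum} by $n^{-1-2a+o(1)}$. There are $O(\log n)$ terms, so $H^2(P_0,P_1)=o(1/n)$.

\medskip\noindent{\it Choice of $\nu_i$ in case (iii).} Here $Q=e^tP_0$ on each $\mathcal C_i$. Take $\nu_i=P_0|_{\mathcal C_i}$ if $t\le\delta_i$, and $\nu_i=Q|_{\mathcal C_i}$ otherwise. These measures are admissible, and the sum in \eqref{Hsum} is $O(t^{2+1/\rho})=o(1/n)$.

\medskip\noindent{\it Conclusion.} Case (ii), with $a=\vartheta-\vartheta_D(0)$, proves (b). By \eqref{quant}, the values of $u_{p_n}$ under $P_0$ and $P_1$ differ by $t+O(n^{-|\xi|-\rho})$ in case (i). In case (iii), with $\lambda<\infty$, they differ by $p_n^{|\xi|}\{t+o(t)+O(n^{-\rho})\}$. For small $a$ the terms in $t$ dominate, because $\vartheta_D(\xi)<|\xi|+\rho$ and $\rho/(1+2\rho)<\rho$. Any estimator errs by at least half this difference, with probability at least $1/2-o(1)$, under one of the two laws. As $a$ is arbitrary, (a) follows.

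For (c), define $t$ in cases (i) and (ii) with $\vartheta_0$ in place of $\vartheta_D$. Then \eqref{fbound} still holds, since $\vartheta_0(\xi)\ge|\xi|$. Keep the same $\nu_i$ when $n^a\varepsilon_i\le\delta_i$, and take $\nu_i=Q|_{\mathcal C_i}$ otherwise. Inequality \eqref{Hsum} also holds for the laws of $r(X)$. For these laws, the density ratio noted after \eqref{fbound} bounds the terms with $n^a\varepsilon_i>\delta_i$ by $p_i\varepsilon_i^2n^{o(1)}$. The calculation with $\Pi$ now applies with $D$ replaced by zero. \hfill$\Box$

\section{Max-stable processes}\label{app:ms}

Rescale $\Lambda$ so that $\Lambda(M_\xi\ge0)=1$. Let $Z^*$ be the pointwise maximum of a Poisson process with intensity $\Lambda$, and let $X=b+\sigma Ag_\xi(Z^*)$. Then $(X-b_p)/\sigma_p=Ag_\xi(Z_p^*)$, where $Z_p^*=Z^*+\log p$ is the maximum of a Poisson process with intensity $p\Lambda$.

Let $B\subset\{M_\xi\ge0\}$. The indicator of $\{Z_p^*\in B\}$ differs from the number of points in $B$ by at most the number of points $z$ with $\max z\ge0$ and $z\ne Z_p^*$. By Mecke's formula,
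\begin{align*}
|\Pr(Z_p^*\in B)-p\Lambda(B)|&\le p^2\int_{\max z\ge0}\Lambda(z':\max z'>\min z)\,\Lambda(\mathrm dz)\\
&\le Cp^2\,\E\, e^{3\|G-\mu\|}.
\end{align*}
In particular $\{M_\xi(Z_p^*)\ge0\}$ has probability $p+O(p^2)$, and this event is nested with $\mathcal E_p$. The law of $Z_p^*$ given $\mathcal E_p$ is therefore within $O(p)$ of that of $Z$ in total variation. This gives Definition~\ref{def} with $\rho=1$.

\end{document}
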